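# The optimal exponential rate for distributed resource allocation problems with nonnegativity constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast a network of agents can optimally divide a single resource under nonnegativity constraints. The local costs are strongly convex with Lipschitz derivatives and condition number κ ≥ 3. In each round, an agent makes one local oracle call (gradient, inverse gradient, or proximal operator) and exchanges messages of unrestricted size with its neighbors. On every fixed connected undirected graph of diameter D, the best worst-case asymptotic exponential rate of randomized algorithms is ln(2KD)/D, up to absolute constants. Here, K = max{1, k/κ} and at least k agents receive a positive share at the optimum. A sampling algorithm with feasible iterates attains this rate. Consequently, under nonnegativity constraints no algorithm can guarantee a rate that depends only on κ and on the condition number of the graph Laplacian. We also determine the order of the best deterministic rate on bounded-degree expanders, where it can be smaller by an unbounded factor. Finally, we give a primal-dual Laplacian iteration with eight scalars per message whose rate deteriorates only logarithmically with κn/k, where n is the number of agents and a bound on this ratio is known.**

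## I. Introduction

Economic dispatch, bandwidth sharing, and production planning all require a fixed amount of a resource to be split among agents at the least total cost [1]. A basic model is

$$\begin{array}{ll} \underset{x}{\text{minimize}} & f(x)=\sum_{i=1}^n f_i(x_i) \\ \text{subject to} & \mathbb 1^Tx=b,\quad x\ge 0 \end{array}\tag{1}$$

where $x_i\in\mathbb R$ is the share of agent $i$ and $b>0$. In the distributed version, only agent $i$ has access to $f_i$, and information travels along the edges of a graph with Laplacian $L$.

Ding and Jovanović [2] used the proximal augmented Lagrangian [3] to derive the dynamics

$$\begin{aligned}\dot x&=-L\big(\nabla f(x)+\tfrac1\mu[x+\mu y]_-\big)\\ \dot y&=[x+\mu y]_--\mu y\end{aligned}\tag{2}$$

where $[v]_-=\min\{v,0\}$ and $\mu>0$. They proved global asymptotic stability for strongly convex costs with Lipschitz gradients and left exponential convergence open. Behind their question lies a more basic one: which exponential rates are achievable for (1), and how much do the nonnegativity constraints cost?

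Earlier work falls into two groups. The first analyzes particular algorithms. Without local constraints, Laplacian gradient methods and their relatives converge at rates determined by the condition numbers $\kappa$ of the costs and $\chi$ of the Laplacian [4], [5]. Geometric convergence of distributed dispatch methods was established in [6], [7], and semi-global exponential stability of augmented primal-dual dynamics in [8], [9]. These results do not identify the best possible rate.

The second group provides lower bounds. The rate $1/\sqrt{\kappa\chi}$ is optimal on worst-case graphs for smooth consensus optimization [10], and analogous bounds hold under coupled and mixed affine constraints [11], [12]. Closest to our setting is [13], which treats consensus optimization with nonuniformly convex local functions. Similar nonuniformity occurs in (1), since an agent held at zero contributes no curvature to the dual function. All of these bounds concern linear-span algorithms and use local variables of high dimension, so they do not cover the scalar problem (1).

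We determine the optimal rate for (1) on every connected graph, without a span assumption. We allow one oracle call per agent per round and unrestricted messages, and we assume $\kappa\ge3$. If at least $k$ agents have positive optimal shares, the best asymptotic rate of randomized algorithms satisfies

$$\rho_{\rm ran}\asymp\frac{\ln(2KD)}{D},\qquad K:=\max\{1,k/\kappa\}\tag{3}$$

where $D$ is the diameter and the implied constants are absolute. Thus, up to constants, the network matters only through its diameter, and the constraints only through the number of agents that they leave free. On bounded-degree expanders with fixed $\kappa$, the rate is of order one for $k=n$ and of order $\ln\ln n/\ln n$ for bounded $k$. We also show that deterministic algorithms obey a different law on these graphs, governed by the ratio $K/n$.

Several of our tools have precedents. Bracketing the optimal price is classical [1], and the centralized complexity of resource allocation was studied in [14]. Locating a quantile between two sample quantiles is the idea of Floyd and Rivest [15]. Cancellation of independent rounding errors is used in distributed quantile summaries [16], [17]. Randomization is known to reduce the number of rounds in parallel selection [18], [19]. Our lower bounds use nested perturbations in the tradition of [20], and they are related to two-party bounds for convex optimization and for crossings of monotone functions [21], [22].

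The remainder of the paper has five sections. Section II specifies the model. Section III presents the sampling algorithm and the matching lower bound. Section IV treats deterministic algorithms. Section V compares the results with (2) on an economic dispatch example, and Section VI discusses what remains open.

## II. Problem formulation and background

In this section, we express (1) in terms of a scalar price and define the optimal rates. The graph is fixed, undirected, and connected, with $n\ge2$ nodes.

*Assumption 1:* Each $f_i:\mathbb R\to\mathbb R$ is $m$-strongly convex and $f_i'$ is $\ell$-Lipschitz. A feasible point $x(0)$ of (1) is given.

Let $\kappa=\ell/m$ and let $x^\star$ be the solution of (1). Agent $i$ is *free* if $x_i^\star>0$. For $1\le k\le n$, we denote by $\mathcal P_k$ the set of instances that satisfy Assumption 1 and have at least $k$ free agents. Every instance belongs to $\mathcal P_1$.

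### A. Prices and supply curves

The supply of agent $i$ at price $\pi$ and the total supply are

$$s_i(\pi):=\max\{0,(f_i')^{-1}(\pi)\},\qquad S(\pi):=\sum_{i=1}^n s_i(\pi).$$

Each $s_i$ is nondecreasing and $(1/m)$-Lipschitz. Moreover,

$$s_i(\beta)-s_i(\alpha)\ge(\beta-\alpha)/\ell\quad\text{if } \beta\ge\alpha \text{ and } s_i(\alpha)>0.\tag{4}$$

*Lemma 1:* For an instance in $\mathcal P_k$, the equation $S(\pi)=b$ has a unique solution $\pi^\star$, and $x_i^\star=s_i(\pi^\star)$. Furthermore,

$$S(\pi)-b\ge(k/\ell)(\pi-\pi^\star)\quad\text{for all }\pi\ge\pi^\star\tag{5}$$

and $\pi^\star\in[\alpha_0,\beta_0]$, where $\alpha_0=\min_if_i'(x_i(0))$ and $\beta_0=\max_if_i'(x_i(0))$.

*Proof:* Since $s_i(f_i'(x_i(0)))=x_i(0)$, we have $S(\alpha_0)\le b\le S(\beta_0)$. The function $S$ is continuous and, by (4), strictly increasing wherever it is positive. This gives existence and uniqueness. The equations $x_i=s_i(\pi^\star)$ are the KKT conditions of (1). Summing (4) over the free agents gives (5). ■

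### B. Distributed algorithms and their rates

In round $t=1,2,\ldots$, each agent makes at most one oracle call, then exchanges arbitrary messages with its neighbors, and finally outputs $x_i(t)$.

A call by agent $i$ specifies a line $c_1x+c_2\pi=c_3$, where $c_1,c_2\ge0$ are not both zero. The answer is the unique point $(x,\pi)$ on this line with $\pi=f_i'(x)$, together with the value $f_i(x)$. We refer to $\pi$ as the *price of the call*. Depending on the line, a call evaluates the gradient, the inverse gradient (and hence $s_i$), or a proximal operator of $f_i$. For example, one forward Euler step of (2) takes one round.

The graph, $x(0)$, $b$, $m$, $\ell$, and $k$ may be known to all agents, but the costs are accessible only through the oracle. Agents may apply any measurable function to the information that they hold. In a randomized algorithm, they may also share a random seed.

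The *rate* of an execution is

$$\liminf_{t\to\infty}\;-\frac1t\ln\|x(t)-x^\star\|_1 .$$

For a given graph and given $m$, $\ell$, and $k$, let $\rho_{\rm ran}$ be the supremum of all $\rho$ such that some randomized algorithm has rate at least $\rho$, almost surely, on every instance in $\mathcal P_k$. We define $\rho_{\rm det}$ in the same way for deterministic algorithms.

A simple benchmark is multisection. The agents evaluate their supplies at $q$ equally spaced interior points of an interval that contains $\pi^\star$, and they relay the answers through the network. The interval shrinks by the factor $q+1$ in $q+D-1$ rounds. Taking $q=D$ gives

$$\rho_{\rm ran}\ge\rho_{\rm det}\ge\frac{\ln(D+1)}{2D}.\tag{6}$$

## III. The optimal exponential rate

In this section, we prove (3). We first improve on (6) by making the errors of different agents cancel. We then show that no algorithm can do substantially better.

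### A. A sampling algorithm

Fix an integer $q\ge10$ and a parameter $\nu\in[0,k/\ell]$. The choice $\nu=0$ requires no knowledge of $k$, $m$, or $\ell$.

To *sample* a price interval $[\alpha,\beta]$, agent $i$ sets $w_i=s_i(\beta)-s_i(\alpha)$, draws an independent uniform number $u_i\in(0,1)$, and evaluates

$$p_{ij}=f_i'\Big(s_i(\alpha)+\frac{j-1+u_i}{q}\,w_i\Big),\qquad j=1,\ldots,q.$$

These prices define a nondecreasing, right-continuous estimate of the total supply,

$$\hat S(\pi):=S(\alpha)+\sum_{i=1}^n\frac{w_i}{q}\,\#\{j:p_{ij}\le\pi\},\qquad\pi\in[\alpha,\beta].$$

The algorithm maintains a bracket $[\alpha,\beta]$ that contains $\pi^\star$ and two trial prices with $\alpha\le\alpha'\le\beta'\le\beta$. The first $D$ rounds are used to set $\alpha=\alpha'=\alpha_0$ and $\beta=\beta'=\beta_0$. Each subsequent *phase* has three steps.

1. Agent $i$ evaluates $s_i(\alpha')$ and $s_i(\beta')$, and it samples each of the intervals $[\alpha,\alpha']$, $[\alpha',\beta']$, and $[\beta',\beta]$. The results are relayed to all agents.

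2. The middle interval becomes the new bracket $[\alpha,\beta]$ if $S(\alpha')\le b\le S(\beta')$. Otherwise, the left interval is chosen if $S(\alpha')>b$ and the right one if $S(\beta')<b$. Let $w$ and $\hat S$ belong to the new bracket and let $W=\mathbb 1^Tw$. If $W=0$, the agents output $x_i=s_i(\alpha)=x_i^\star$ from then on. Otherwise, they set
$$x_i=s_i(\alpha)+\frac{b-S(\alpha)}{W}\,w_i.\tag{7}$$

3. The agents compute
$$V=\max\{W,\nu(\beta-\alpha)\},\quad\sigma=\frac{\|w\|_2}{q},\quad R=\frac V\sigma,\quad\tau=\sigma\sqrt{\tfrac12\ln R}$$
and the new trial prices
$$\begin{aligned}\beta'&=\min\big(\{\pi\in[\alpha,\beta]:\hat S(\pi)>b+\tau\}\cup\{\beta\}\big)\\ \alpha''&=\min\{\pi\in[\alpha,\beta]:\hat S(\pi)\ge b-\tau\}\\ \alpha'&=\max\{\alpha'',\,\beta'-2\tau/\nu\}.\end{aligned}$$
For $\nu=0$, they take $\alpha'=\alpha''$.

Since $\hat S(\beta)=S(\beta)\ge b$, the trial prices are well defined and correctly ordered. Also, $R\ge q$. The output is held constant between the updates (7). A phase takes $3q+2$ calls per agent and lasts

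$$T=D+3q+1$$

rounds.

### B. Exponential convergence

Let $V_r$ and $R_r$ be the values of $V$ and $R$ in phase $r$, with $V_r=0$ after termination. Let $\mathcal G_r$ be the σ-field generated by the samples drawn before phase $r$. The bracket chosen in phase $r$ depends only on exact supplies at previously selected prices. Hence, this bracket, $V_r$, and $R_r$ are $\mathcal G_r$-measurable. Define

$$\zeta(R):=\frac{5\sqrt{1+\ln R}}{R}.$$

This function is decreasing for $R\ge1$, and $\zeta(10)<0.91$.

*Lemma 2:* Before termination, $V_{r+1}\le V_r$ and $\mathbb E[V_{r+1}\mid\mathcal G_r]\le\zeta(R_r)V_r$.

*Proof:* The first inequality holds because the brackets are nested. For the second, condition on $\mathcal G_r$ and fix $\pi\in[\alpha,\beta]$.

For $v>0$, we have $f_i'(v)\le\pi$ if and only if $v\le s_i(\pi)$. Thus, for $w_i>0$, the count $\#\{j:p_{ij}\le\pi\}$ is an unbiased rounding of $q(s_i(\pi)-s_i(\alpha))/w_i$ to a neighboring integer. It follows that $\hat S(\pi)-S(\pi)$ is a sum of independent centered variables whose ranges have lengths at most $w_i/q$. By Hoeffding's inequality, each of the events

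$$\hat S(\pi)-S(\pi)\ge\tau,\qquad\hat S(\pi)-S(\pi)\le-\tau$$

has probability at most $e^{-2\tau^2/\sigma^2}=1/R$.

Choose $\pi_\pm\in[\alpha,\beta]$ with $S(\pi_\pm)=b\pm2\tau$ whenever such points exist. With probability at least $1-4/R$,

$$|\hat S(\pi^\star)-b|<\tau,\qquad\hat S(\pi_-)<b-\tau,\qquad\hat S(\pi_+)>b+\tau\tag{8}$$

where a condition is omitted if its point does not exist.

Suppose that (8) holds. The first condition gives $\alpha''\le\pi^\star\le\beta'$. If $\pi_+$ exists, then $\beta'\le\pi_+$, and otherwise $S(\beta)<b+2\tau$. In both cases $S(\beta')\le b+2\tau$. Similarly, $S(\alpha'')\ge b-2\tau$. Inequality (5) yields $\nu(\beta'-\pi^\star)\le2\tau$, so $\alpha'\le\pi^\star$.

The next bracket is therefore $[\alpha',\beta']$. It satisfies $S(\beta')-S(\alpha')\le4\tau$ and $\nu(\beta'-\alpha')\le2\tau$, which gives $V_{r+1}\le4\tau$. Consequently,

$$\mathbb E[V_{r+1}\mid\mathcal G_r]\le4\tau+\frac{4V}{R}=\frac{4V}{R}\Big(1+\sqrt{\tfrac12\ln R}\Big)\le\zeta(R)V$$

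where the last step uses the Cauchy-Schwarz inequality. ■

*Theorem 3:* For every instance in $\mathcal P_k$, the sampling algorithm has the following properties.

(i) The output $x(t)$ is feasible for (1) at all times.

(ii) For $r\ge1$ and $t\ge D+rT$,
$$\mathbb E\|x(t)-x^\star\|_1\le\frac{n(\beta_0-\alpha_0)}{m}\;\zeta\big(q\sqrt{\max\{1,m\nu\}}\,\big)^{r-1}.$$

(iii) For every $\nu\in[0,k/\ell]$, the rate is almost surely at least $-T^{-1}\ln\zeta(q\sqrt K)$.

*Proof:* Property (i) follows from (7). Both $x_i$ and $x_i^\star$ lie in $[s_i(\alpha),s_i(\beta)]$, so $\|x-x^\star\|_1\le W\le V$.

Since $w_i\le(\beta-\alpha)/m$, we have $\|w\|_2^2\le V(\beta-\alpha)/m$. Together with $R\ge q$, this gives

$$R^2\ge q^2\max\Big\{1,\frac{mV}{\beta-\alpha}\Big\}.\tag{9}$$

Now (ii) follows from Lemma 2, $V\ge\nu(\beta-\alpha)$, and $V_1\le n(\beta_0-\alpha_0)/m$.

The same argument shows that $\mathbb EV_r\to0$. Since $V_r$ is nonincreasing, it tends to zero almost surely. Let $r_0$ be the first phase in which $V_r$ is smaller than every positive $x_i^\star$. From then on, every free agent has $s_i(\alpha)\ge x_i^\star-W>0$, and (4) gives $W\ge k(\beta-\alpha)/\ell$. By (9), $R_r\ge q\sqrt K$ for $r\ge r_0$. Thus $V_{r_0+j}/\zeta(q\sqrt K)^j$, $j\ge0$, is a nonnegative supermartingale, and it is almost surely bounded. This proves (iii). ■

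With $\nu=k/\ell$, the contraction factor $\zeta(q\sqrt K)$ holds in expectation from the first phase. With $\nu=0$, the algorithm reaches the same asymptotic rate without knowing any parameter of the costs.

### B. A lower bound for all algorithms

We hide the optimal price in a sequence of nested intervals. Each interval is determined by the sum of two digits, and the two digits are stored in distant parts of the network. We describe the construction for two groups of agents because Section IV needs this generality.

Let $\kappa\ge3$. After scaling the costs, we may assume that $m=2/3$ and $\ell=2\kappa/3\ge2$. Let $A$ and $B$ be sets of $N$ agents each, at distance at least $d\ge1$ from one another. Let $C$ be a set of $\max\{0,k-2N\}$ other agents. We consider instances with

$$(f_i')^{-1}(\pi)=\begin{cases}1+\pi+\varphi_i(\pi),&i\in A\cup B\\1+\pi/\ell,&i\in C\\\pi-1,&\text{otherwise}\end{cases}$$

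where each $\varphi_i$ is $\frac12$-Lipschitz and vanishes outside $I_0=(-\frac12,\frac12)$. For $i\in A\cup B$, the additive constant in $f_i$ is fixed by prescribing the convex conjugate

$$f_i^*(\pi)=\pi+\tfrac12\pi^2+\int_{-\infty}^{\pi}\varphi_i(v)\,dv.$$

The remaining costs never change. We take $x_i(0)=1$ on $A\cup B\cup C$, $x_i(0)=0$ elsewhere, and $b=\mathbb 1^Tx(0)$.

These instances satisfy Assumption 1. Their optimal prices lie in $I_0$ and all agents in $A\cup B\cup C$ are free, so they belong to $\mathcal P_k$. On a subinterval of $I_0$ where all $\varphi_i$ are constant, $S$ has slope

$$\Gamma:=2N+|C|/\ell\le2N+\tfrac32K.\tag{10}$$

A *stage* consists of such an instance and an interval $I=(c-h,c+h)\subseteq I_0$, where $c$ is the optimal price and all $\varphi_i$ are constant on $I$. Stage $0$ has $\varphi_i=0$ and $I=I_0$.

Let $\psi$ be the even piecewise linear function that takes the values $1,1,-1,0$ at $0,\frac14,\frac12,1$ and vanishes outside $[-1,1]$. It is $8$-Lipschitz and has integral zero. Fix an integer $M\ge4$ and put $N'=\lceil N/2\rceil$.

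To *refine* a stage, choose subsets $A'\subseteq A$ and $B'\subseteq B$ of size $N'$ and digits $a,a'\in\{1,\ldots,M\}$. Add

$$\frac{ah}{16M}\,\psi\Big(\frac{\pi-c}{h}\Big)$$

to $\varphi_i$ for each $i\in A'$, and add the same function with $a'$ in place of $a$ for each $i\in B'$. Define

$$h^+=\frac{N'h}{32M\Gamma},\qquad c^+=c-2(a+a')h^+,\qquad I^+=(c^+-h^+,c^++h^+).\tag{11}$$

The new functions $\varphi_i$ are $\frac12$-Lipschitz. Since $N'/\Gamma\le\frac12$, we have $(4M+1)h^+<h/4$. Hence $I^+$ lies in the region $|\pi-c|<h/4$, where the added functions are constant and the new total supply is $b+\Gamma(\pi-c^+)$. The result is thus again a stage. We denote its supply curves by $s_i^+$.

Along an infinite sequence of refinements, the functions $\varphi_i$ converge uniformly and define a *limit instance* in $\mathcal P_k$.

*Lemma 4:* Consider a stage and a deterministic algorithm.

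(i) A refinement does not change the answer to a call if the agent is outside $A'\cup B'$ or the price of the call is outside $I$.

Suppose further that, on this stage, no agent in $A'\cup B'$ makes a call with price in $I$ during the first $t$ rounds. Let $a$ and $a'$ be independent and uniform, and run the algorithm on the refined stage.

(ii) For any fixed agent in $A\cup B$ and any fixed round up to $t+d$, the probability that this agent makes a call with price in $I^+$ in that round is at most $1/M$.

(iii) For any fixed $i\in A$, the event $|x_i(t)-s_i^+(c^+)|\ge2h^+$ has probability at least $1-2/M$. On this event, $|x_i(t)-x_i^\star|\ge h^+$ for the solution $x^\star$ of every limit instance obtained by further refinements.

*Proof:* (i) The added functions vanish outside $I$ and have integral zero. Hence $(f_i')^{-1}$ and $f_i^*$ are unchanged outside $I$. The previous answer $(x,\pi)$ still lies on the query line and on the graph of $f_i'$, and $f_i(x)=\pi x-f_i^*(\pi)$ is unchanged.

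(ii) By (i), the first $t$ rounds do not depend on the digits. The digit $a'$ enters only the costs of agents in $B$, so it can first affect an answer in round $t+1$. Messages cross one edge per round. Therefore, calls made in $A$ up to round $t+d$, and their answers, do not depend on $a'$. For fixed $a$, the $M$ possible intervals $I^+$ are disjoint by (11), and at most one of them contains the price of a given call. The argument for $B$ is symmetric.

(iii) The output $x_i(t)$ does not depend on the digits. For fixed $a$, the $M$ possible values of $s_i^+(c^+)$ form an arithmetic progression with step $2h^+$. At most two of them are at distance less than $2h^+$ from $x_i(t)$.

Further refinements leave all supplies at the endpoints of $I^+$ unchanged. The optimal price of the limit instance therefore lies in $I^+$, and monotonicity gives $|x_i^\star-s_i^+(c^+)|\le h^+$. ■

*Theorem 5:* Let $\kappa\ge3$ and let $M\ge4D$ be an integer. For every randomized algorithm, there is an instance in $\mathcal P_k$ on which the rate is almost surely at most

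$$\frac{\ln(112KM)}{D\,(1-2D/M)}.\tag{12}$$

*Proof:* Let $A$ and $B$ be single agents at distance $d=D$. Refine infinitely often with independent uniform digits, and let $I_j$ and $h_j$ belong to stage $j$. The distribution of the limit instance does not depend on the algorithm. By (10) and (11),

$$h_j/h_{j+1}=32M\Gamma\le112KM.$$

Fix the random seed of the algorithm. Set $t_0=0$. Put $t_{j+1}=t_j+D$ if, on stage $j+1$, neither of the two agents makes a call with price in $I_{j+1}$ during the first $t_j+D$ rounds. Otherwise, put $t_{j+1}=t_j$. Thus $t_j$ is a function of the first $j$ pairs of digits.

By induction and Lemma 4(i), on stage $j$ neither agent makes a call with price in $I_j$ during the first $t_j$ rounds. These rounds are therefore identical on all later stages and on the limit instance.

Condition on the first $j$ pairs of digits. Since $I_{j+1}\subset I_j$, only the calls in rounds $t_j+1,\ldots,t_j+D$ can prevent $t_{j+1}=t_j+D$. There are at most $2D$ of them. By Lemma 4(ii), $t_{j+1}=t_j+D$ with conditional probability at least $1-2D/M$. The strong law for bounded martingale differences gives

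$$\liminf_{j\to\infty}t_j/j\ge D\,(1-2D/M)\quad\text{almost surely.}$$

The event in Lemma 4(iii), with $t=t_j$, is determined by the first $j+1$ pairs of digits and has conditional probability at least $\frac12$. By the conditional Borel-Cantelli lemma, it occurs infinitely often almost surely. Hence, on the limit instance,

$$\|x(t_j)-x^\star\|_1\ge h_{j+1}\ge\tfrac12(112KM)^{-(j+1)}$$

for infinitely many $j$, and the rate is at most (12).

This holds for every seed and almost every sequence of digits. By Fubini's theorem, there is a sequence of digits for which it holds for almost every seed. ■

We now combine the two bounds.

*Theorem 6:* There are absolute constants $C_1,C_2>0$ such that, for every connected graph, every $\kappa\ge3$, and every $1\le k\le n$,

$$C_1\frac{\ln(2KD)}{D}\le\rho_{\rm ran}\le C_2\frac{\ln(2KD)}{D}.$$

Moreover, as $D\to\infty$, uniformly in all other parameters,

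$$(1-o(1))\,\frac{\ln D+\frac12\ln K}{D}\le\rho_{\rm ran}\le(1+o(1))\,\frac{\ln D+\ln K}{D}.$$

*Proof:* For both upper bounds, take $M=2D\lceil2+\ln D\rceil$ in Theorem 5.

For the lower bounds, take $q=10+\lfloor D/\ln(D+1)\rfloor$ in Theorem 3(iii). Then $T\le37D$ and $q\sqrt K\ge\sqrt{2KD}$. The ratio $-\ln\zeta(R)/\ln R$ is increasing for $R\ge10$, exceeds $1/25$ at $R=10$, and tends to one. This gives $C_1$. As $D\to\infty$, we also have $T/D\to1$ and $\ln q/\ln D\to1$, which gives the asymptotic bound. ■

In particular, for the full class $\mathcal P_1$, the optimal rate on every graph is $(1+o(1))\ln D/D$.

## IV. Deterministic algorithms

The sampling algorithm relays all samples through the network. In this section, we give a deterministic method that, like (2), communicates through multiplications by the Laplacian. We then determine the order of $\rho_{\rm det}$ on bounded-degree expanders.

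### A. A primal-dual Laplacian iteration

Let $\chi=\lambda_n/\lambda_2$ be the ratio of the largest and smallest nonzero eigenvalues of $L$, which we assume known. We use the standard Chebyshev averaging operator, as in [10]. For every $\eta\in(0,1)$, it provides a polynomial $\Pi$ in $L$, of degree at most $\lceil\frac12\sqrt\chi\ln(2/\eta)\rceil$, such that

$$\Pi\mathbb 1=\mathbb 1,\qquad\|\Pi-\tfrac1n\mathbb 1\mathbb 1^T\|_2\le\eta.\tag{13}$$

In this subsection, the costs are scaled so that $m=1$. We write $\bar v=\mathbb 1^Tv/n$, $\|v\|=\|v\|_2/\sqrt n$, and $s(p)=(s_i(p_i))_{i=1}^n$. Fix an integer $q\ge4$ and a number $0<\gamma\le k/(\kappa n)$, and set $\eta=\gamma/(20q^3)$.

The state consists of an allocation $x$, a vector $p$ of local prices, and a common radius $h$. With $\delta=h/q$, one iteration is

$$\begin{aligned}v^j&=s(p+j\delta\mathbb 1)-x,\qquad z^j=\Pi v^j,\qquad j=1-q,\ldots,q\\J_i&=\min\big(\{j:z_i^j>\gamma\delta/2\}\cup\{q+1\}\big)\\p^+&=\Pi(p+\delta J)\\x^+&=x+(I-\Pi)v^0\\h^+&=3\delta.\end{aligned}\tag{14}$$

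We start from $x=x(0)$, $p=\alpha_0\mathbb 1$, and $h=h_0:=\beta_0-\alpha_0$. We may assume $h_0>0$, since otherwise $x(0)$ is optimal. The initial values can be computed in $D$ rounds. Alternatively, any known interval that contains $[\alpha_0,\beta_0]$ can be used in its place.

Each agent selects its own price correction, and the agents need not agree. The matrix $I-\Pi$ is a polynomial in $L$ without a constant term. As in (2), the sum of the allocations is conserved, while nonnegativity is enforced only in the limit.

*Theorem 7:* For every instance in $\mathcal P_k$, after $r$ iterations of (14) we have $\mathbb 1^Tx=b$ and

$$\|x-x^\star\|\le q\,h_0\,(3/q)^r.$$

Each iteration takes at most $2q+2+\sqrt\chi\ln(40q^3/\gamma)$ rounds, with at most $2q$ scalars per message.

*Proof:* An iteration consists of $2q$ calls per agent and two successive averaging steps, which gives the round count. We show by induction that

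$$|\bar p-\pi^\star|\le h,\qquad\|p-\bar p\mathbb 1\|\le\gamma\delta/4,\qquad\|x-x^\star\|\le qh.\tag{15}$$

These inequalities hold initially by Lemma 1 and the Lipschitz continuity of $s_i$.

Assume (15), and put $\pi_j=\bar p+j\delta$ and $G(\pi)=(S(\pi)-b)/n$. Lipschitz continuity and $\mathbb 1^Tx=b$ give

$$|\bar v^j-G(\pi_j)|\le\gamma\delta/4,\qquad\|v^j\|\le3h+qh\le2q^2\delta.$$

Call agent $i$ *accurate* if $|z_i^j-\bar v^j|<\gamma\delta/4$ for all $j$. By (13) and Markov's inequality, the fraction of inaccurate agents is at most

$$2q\,(8\eta q^2/\gamma)^2\le1/(3q).$$

For an accurate agent, $|z_i^j-G(\pi_j)|<\gamma\delta/2$. The test $z_i^j>\gamma\delta/2$ therefore fails when $\pi_j\le\pi^\star$. By (5), it succeeds when $\pi_j\ge\pi^\star+\delta$. The smallest integer $j$ with $\pi_j\ge\pi^\star+\delta$ lies between $1-q$ and $q+1$. Hence an accurate agent has $\pi^\star<\pi_{J_i}<\pi^\star+2\delta$.

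Every agent has $|\pi_{J_i}-\pi^\star|\le3q\delta$. Since $\bar p^+$ is the average of the prices $\pi_{J_i}$,

$$|\bar p^+-\pi^\star|\le2\delta+\delta=h^+.$$

Next, (13) gives

$$\|p^+-\bar p^+\mathbb 1\|\le\eta\,\|p-\bar p\mathbb 1+\delta J\|\le\eta(q+2)\delta\le\frac{\gamma h^+}{4q}.$$

Finally,

$$x^+-x^\star=(I-\Pi)(s(p)-x^\star)+\Pi(x-x^\star).$$

Here $\|s(p)-x^\star\|\le2h$, and $x-x^\star$ has mean zero. Thus

$$\|x^+-x^\star\|\le2(1+\eta)h+\eta qh\le3h=qh^+$$

which completes the induction. ■

With $q=4$ and $\gamma=k/(\kappa n)$, messages contain at most eight scalars and the rate is at least an absolute constant times

$$\frac{1}{\sqrt\chi\,\ln(2\kappa n/k)}.\tag{16}$$

### B. The optimal deterministic rate on expanders

Against a deterministic algorithm, an adversary can perturb many agents at once, because it knows which of them have not yet examined the current interval.

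*Theorem 8:* Let $\kappa\ge3$. If the graph contains two sets of $N$ agents at distance at least $d\ge1$, then

$$\rho_{\rm det}\le\frac{\ln\big(1408\,d\,(1+K/N)\big)}{d}.$$

*Proof:* Fix a deterministic algorithm and use the construction of Section III-B with $M=8d+3$. On stage $j$, let $Z_j$ count the calls with price in $I_j$ that agents in $A\cup B$ make during the first $jd$ rounds. We choose the refinements so that $Z_j\le N/2$ for all $j$, starting from $Z_0=0$.

If $Z_j\le N/2$, each of $A$ and $B$ contains $N'$ agents that have made no such call. Take these as $A'$ and $B'$. For uniform digits, Lemma 4(ii) gives

$$\mathbb EZ_{j+1}\le\frac{Z_j+2Nd}{M}<\frac N4.$$

Thus $Z_{j+1}\le N/2$ with probability greater than $\frac12$. The event in Lemma 4(iii), with $t=jd$, also has probability greater than $\frac12$. We choose digits for which both events occur.

By Lemma 4(i), every later refinement preserves the answers of the first $jd$ rounds, and so does the passage to the limit. On the limit instance, we therefore have $\|x(jd)-x^\star\|_1\ge h_{j+1}$ for every $j$. The claim follows from

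$$\frac{h_j}{h_{j+1}}=\frac{32M\Gamma}{N'}\le64\cdot11d\,\Big(2+\frac{3K}{2N}\Big)\le1408\,d\,(1+K/N).\qquad■$$

*Corollary 9:* Let $\kappa\ge3$ and $\Lambda=3+\ln(n/K)$. On every connected graph with maximum degree at most $\Delta$ and $\chi\le\chi_0$,

$$\rho_{\rm det}\asymp\frac{\ln\Lambda}{\Lambda},\qquad\rho_{\rm ran}\asymp\frac{\ln(3K\ln n)}{\ln n}$$

where the implied constants depend only on $\Delta$ and $\chi_0$.

*Proof:* For $\eta=1/(2n)$, every entry of $\Pi$ in (13) is positive, so $D$ is at most the degree of $\Pi$. Together with $n\le(\Delta+1)^D$, this gives $D\asymp\ln n$. The second claim now follows from Theorem 6.

For the lower bound on $\rho_{\rm det}$, use (6) if $k<\kappa$. If $k\ge\kappa$, use Theorem 7 with $\gamma=K/n$ and $q=3\lceil\Lambda\rceil$.

For the upper bound, let $N=\lceil K/2\rceil$, so that $K/2\le N\le K\le n/2$. Let $A$ be any set of $N$ agents and put

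$$d=1+\lfloor\log_{\Delta+1}(n/(2N))\rfloor.$$

At most $N(\Delta+1)^{d-1}\le n/2$ agents are within distance $d-1$ of $A$, so a set $B$ of size $N$ can be chosen among the others. Since $d\asymp\Lambda$, Theorem 8 completes the proof. ■

Randomization also helps on the complete graph. There, for $\kappa\ge3$, (6) and Theorem 8 with $N=\lceil K/2\rceil$ give $\rho_{\rm det}\asymp1$, whereas $\rho_{\rm ran}\asymp\ln(2K)$.

## V. An example: economic dispatch with few committed generators

In this section, we compare these rates with that of (2). Let $F$ be a set of $k$ inexpensive generators, where $1\le k<n$, and let the load be $b=k$. Take

$$f_i(x_i)=\tfrac12(x_i-1)^2\ \text{ for } i\in F,\qquad f_i(x_i)=\tfrac12(x_i+1)^2\ \text{ for } i\notin F.$$

The optimal dispatch is the indicator vector $x^\star=\mathbb 1_F$, and $(x^\star,y^\star)$ with $y^\star=\mathbb 1_F-\mathbb 1$ is an equilibrium of (2).

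*Proposition 10:* Let $\theta:=k/n<\lambda_2/4$. For every $\mu>0$, dynamics (2) have a trajectory with $\mathbb 1^Tx(0)=b$ along which $x(t)-x^\star$ is a fixed nonzero vector times $e^{-\omega t}$, where $0<\omega<2\theta$.

*Proof:* Let $P$ be the diagonal projection onto the complement of $F$. Near the equilibrium, the deviations satisfy

$$\dot{\tilde x}=-L\big((I+P/\mu)\tilde x+P\tilde y\big),\qquad\dot{\tilde y}=P\tilde x-\mu(I-P)\tilde y.$$

Let the columns of $U$ form an orthonormal basis of $\mathbb 1^\perp$, and define the symmetric matrix

$$Q(\omega)=U^T\big(I+P/\mu-P/\omega-\omega L^\dagger\big)U.$$

The matrix $U^TPU$ has rank $n-k$. For small $\omega>0$, $Q(\omega)$ therefore has at least $n-k$ negative eigenvalues, so its $k$th largest eigenvalue is negative.

Consider the $k$-dimensional subspace of $\mathbb 1^\perp$ spanned by $\mathbb 1_F-\theta\mathbb 1$ and the zero-sum vectors supported on $F$. Every $v$ in this subspace satisfies $v^TPv\le\theta\|v\|_2^2$. On it, the quadratic form associated with $Q(2\theta)$ is at least $(\frac12-2\theta/\lambda_2)\|v\|_2^2$. Hence the $k$th largest eigenvalue of $Q(2\theta)$ is positive.

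By continuity, $Q(\omega)\xi=0$ for some $\omega\in(0,2\theta)$ and $\xi\ne0$. Substitution shows that

$$\tilde x(t)=\epsilon\,e^{-\omega t}U\xi,\qquad\tilde y(t)=-P\tilde x(t)/\omega$$

solves the linear system. For small $\epsilon>0$, this solution stays in the region where the linear system coincides with (2). ■

A forward Euler implementation of (2) with a bounded step size therefore has worst-case rate $O(k/n)$ per round as $k/n\to0$. Table I lists the resulting orders on bounded-degree expanders.

**Table I:** Rates on bounded-degree expanders with unit edge weights and fixed $\kappa\ge3$, as $n\to\infty$.

| | $k=\lceil\sqrt n\,\rceil$ | $k=2$ |
|---|---|---|
| Best randomized algorithm | $\Theta(1)$ | $\Theta(\ln\ln n/\ln n)$ |
| Best deterministic algorithm | $\Theta(\ln\ln n/\ln n)$ | $\Theta(\ln\ln n/\ln n)$ |
| Iteration (14) with $q=4$ | $\Omega(1/\ln n)$ | $\Omega(1/\ln n)$ |
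| Dynamics (2), any $\mu$ | $O(1/\sqrt n)$ | $O(1/n)$ |

## VI. Concluding remarks

We have determined, up to absolute constants and on every connected graph, the best asymptotic exponential rate of randomized algorithms for problem (1) with $\kappa\ge3$, one oracle call per round, and unrestricted messages. Free agents speed up convergence because their sampling errors cancel. Nonnegativity constraints slow it down because they can leave the price to be decided by a few distant agents. For deterministic algorithms, we have obtained matching bounds on bounded-degree expanders and on complete graphs.

Several questions remain open. First, the coefficient of $\ln K$ in Theorem 6 is located only between $\frac12$ and $1$, and we have not characterized $\rho_{\rm det}$ on general graphs. Second, both of our algorithms evaluate inverse gradients, and the sampling algorithm uses long messages. The lower bounds remain valid with gradient calls alone and with limited bandwidth, but we have not shown that they are attained there. Third, the hard instances have no regularity beyond Assumption 1, so smoother costs may admit faster convergence. Finally, it would be useful to find the counterpart of (3) for several coupled resources.
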